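\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\usepackage[T1]{fontenc}
\usepackage{palatino,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\qold}{Q^{\text{old}}}
\newcommand{\qsand}{Q^{\text{sand}}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{R\'enyi decoupling via a single observable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma's decoupling theorem bounds the average decoupling error in terms of a R\'enyi
$\alpha$-relative entropy, $\alpha \in (1,2]$, and yields random coding exponents for many quantum
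protocols. We give a short proof that uses no pinching, smoothing, complex interpolation or
data-processing inequality. The error is the expectation value of one observable. Substituting this
observable into its own definition bounds its second moment, and H\"older's inequality turns that into
the R\'enyi bound. The proof covers finite-dimensional systems, any unitary $2$-design, the Petz and
the sandwiched relative entropies, and any completely positive map that sends the maximally mixed state
to a matrix of trace at most one, which includes all of Sharma's class-$1$ maps. It also recovers the
known improvement in which the exponent is doubled and the term counting eigenvalues is absent.
\end{abstract}

\section{Introduction}

Many achievability proofs in quantum information theory come down to showing that a random unitary,
followed by a fixed map, leaves a system nearly uncorrelated with a reference. The second-moment form
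of this decoupling theorem involves R\'enyi entropies of order $2$ \cite{dupuis-thesis,dbwr}. To get an
exponentially small error at rates close to the optimal ones, one needs orders close to $1$.
Sharma supplied such a version for all $\alpha \in (1,2]$ (Theorem 1 in Ref.~\cite{sharma}) and derived
from it random coding exponents for state merging, state redistribution and several other protocols.

There are by now several ways of getting from order $2$ to order $\alpha$. Sharma's way, following
Hayashi \cite{hayashi}, is to pinch the state, cut it in two with a threshold projector, estimate each
part with its own lemma, and tune the threshold. A second way is complex interpolation. Dupuis
\cite{dupuis-2023} used it to double the exponent and remove the cost of pinching for randomizing
families of channels (see also Colomer and Winter \cite{colomer-winter}). Cheng, Dupuis and Gao
\cite{cdg} used it for general maps, with order $\alpha$ for the map as well as the state. Their proof is
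short once the interpolation theorem for noncommutative $L_p$ spaces is granted.

A third way is to smooth over Hermitian matrices. Regula and Tomamichel \cite{regula-tomamichel}
developed it with the help of the Bures inner product and convex duality, and Shteyner, Gangwar and
Gour \cite{sgg} combined it with a $\chi^2$ identity to treat general channels. Lastly, one can bound
the error in relative entropy, as Berta, Cheng and Yao do \cite{bcy}, and convert to the trace norm
afterwards.

How much of this is needed for Sharma's theorem? We show that textbook linear algebra is enough. We
average the optimal distinguishing observables, pulled back to the input, into one matrix $W$, and
evaluate the identity that defines $W$ at three inputs. These show that the error is $\tr \rho W$, that
$W$ is bounded, and that $\tr \sigma W^2$ is small, where $\sigma$ is the reference state in the
R\'enyi relative entropy. One trace inequality then gives the theorem. The state is never split or
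approximated, and there is no threshold to optimize.

Controlling a trace distance by an observable with a small second moment is not an idea of this paper.
The closest work is that of Regula and Cheng \cite{regula-cheng} on privacy amplification. They recast
the leftover hash bound of Ref.~\cite{regula-tomamichel} as an optimization over tests with a quadratic
constraint, and pass to measured R\'enyi entropies by the classical H\"older inequality. Wilde uses such
an observable for convex splitting (Lemma 3.2 in Ref.~\cite{wilde}). Cheng, Gao, Li and Qiu use one in
their study of strong converse exponents, which includes decoupling by a partial trace (Lemma 3 in
Ref.~\cite{cglq}). Our contribution is to make this idea into a complete elementary proof for general
maps. A single substitution produces exactly Sharma's term for the map, and a direct argument reaches
both of his R\'enyi relative entropies without data processing. We claim no new bound: the sharper
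inequality \eqref{sharp} that we obtain on the way also follows from Ref.~\cite{cdg}.

Section \ref{prelims} fixes the notation and lists the standard facts we rely on. Section \ref{main}
states and proves the theorem. The two lemmas it calls on are proved in full in Appendix
\ref{lemmata}.

\section{Notation and Preliminaries}
\label{prelims}

We keep the notation of Ref.~\cite{sharma}. A system $A$ has a Hilbert space $\cH_A$ of finite dimension
$|A|$, with matrices $\LL(\cH_A)$ and density matrices $\DD(\cH_A)$. We write $\pi^A \equiv \eye^A/|A|$,
$U \cdot X \equiv U X U^\dag$, and $X^R \equiv \tr_A X^{AR}$. The maximally entangled state is
$\Phi^{AA'} \equiv |A|^{-1} \sum_{i,j} \ket{i}\bra{j}^A \otimes \ket{i}\bra{j}^{A'}$, and $\nu_\sigma$
counts the distinct eigenvalues of $\sigma$. Identity factors are often left out. Both $\log$ and $\exp$
are to the base $2$.

The Schatten norm $\|X\|_p$ is the $\ell_p$ norm of the singular values of $X$. We use two textbook
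facts about matrices \cite{bhatia}. The first is H\"older's inequality,
$|\tr XY| \leqslant \|X\|_p \|Y\|_q$ for $1/p + 1/q = 1$, whose case $p = 2$ is the Cauchy--Schwarz
inequality. The second is Schur's theorem that every square matrix is triangular in some orthonormal
basis, so that its diagonal entries in that basis are its eigenvalues.

Throughout, $\Exp_U$ is the average over a unitary $2$-design on $A$, the Haar measure being one
example. All we need from it are the standard relations (see Ref.~\cite{dupuis-thesis})
\begin{equation}
\label{design}
\Exp_U \, U \cdot Y = (\tr Y) \, \pi^A, \qquad
\Exp_U \, (U \cdot Y) \otimes (U \cdot Y') \in \mathrm{span} \{ \eye, F \}
\end{equation}
for $Y, Y' \in \LL(\cH_A)$. Here $F$ is the swap operator, for which $\tr F (Y \otimes Y') = \tr YY'$.

\subsection{Super-operators}

A linear map $\cT^{A \to E}$ has the Choi-Jamio{\l}kowski matrix
$\omega_\cT^{EA'} \equiv \cT(\Phi^{AA'})$, with marginal $\omega_\cT^E = \cT(\pi^A)$. Ref.~\cite{sharma}
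calls $\cT$ a \emph{class-$1$ map} if it is completely positive and
$\Exp_U \| \cT(U \cdot Y) \|_1 \leqslant \|Y\|_1$ for all $Y \in \LL(\cH_A)$. Taking $Y = \pi^A$ shows
that every class-$1$ map satisfies
\begin{equation}
\label{trace-one}
\tr \omega_\cT^E \leqslant 1.
\end{equation}
The zero map has no decoupling error, and we leave it out of the statements in Section \ref{main}.

\subsection{Information-theoretic quantities}

Let $\alpha \in (1,2]$, and let $\rho, \sigma$ be positive semidefinite. If the support of $\rho$ lies in
that of $\sigma$, the Petz (or `old') \cite{petz} and the sandwiched \cite{mdsft,wwy} quantities are
\begin{equation}
\qold_\alpha(\rho \| \sigma) \equiv \tr \rho^\alpha \sigma^{1-\alpha}, \qquad
\qsand_\alpha(\rho \| \sigma) \equiv
\tr \big( \sigma^{\frac{1-\alpha}{2\alpha}} \rho \, \sigma^{\frac{1-\alpha}{2\alpha}} \big)^\alpha,
\end{equation}
with negative powers taken on the support. Otherwise both are $+\infty$. A statement about $Q_\alpha$
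without a superscript is made for both types, and the same goes for
\begin{equation}
D_\alpha(\rho \| \sigma) \equiv \frac{\log Q_\alpha(\rho \| \sigma)}{\alpha - 1}, \qquad
H_\alpha(A|R)_\rho \equiv - \inf_{\sigma^R \in \DD(\cH_R)} D_\alpha(\rho^{AR} \| \eye^A \otimes \sigma^R).
\end{equation}
A completely positive map enters the bound through
$\Theta(\cT) \equiv - H_2^{\text{old}}(A'|E)_{\omega_\cT}$, that is,
\begin{equation}
\label{theta}
\exp \{ \Theta(\cT) \} = \inf_{\theta^E} \big\| (\theta^E)^{-1/2} \, \omega_\cT^{EA'} \big\|_2^2 .
\end{equation}
This infimum may be taken over invertible $\theta^E \in \DD(\cH_E)$, as one sees by replacing $\theta^E$
with $(1-t) \theta^E + t \pi^E$ and letting $t \to 0$.

\section{The decoupling theorem in three substitutions}
\label{main}

Inequalities \eqref{one-shot} and \eqref{n-copies} below, for class-$1$ maps, make up Theorem 1 in
Ref.~\cite{sharma}.

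\begin{theorem}
\label{theorem1}
Let $\rho^{AR} \in \DD(\cH_{AR})$, $\sigma^R \in \DD(\cH_R)$ and $\alpha \in (1,2]$. Let $\cT^{A \to E}$
be a completely positive map satisfying \eqref{trace-one}, for instance a class-$1$ map. Then the error
$\varepsilon \equiv \Exp_U \| \cT(U \cdot \rho^{AR}) - \omega_\cT^E \otimes \rho^R \|_1$ satisfies
\begin{equation}
\label{sharp}
\varepsilon \leqslant 2 \exp \left\{ \frac{\alpha-1}{\alpha}
\Big[ D_\alpha(\rho^{AR} \| \eye^A \otimes \sigma^R) + \Theta(\cT) - \log 3 \Big] \right\},
\end{equation}
and consequently
\begin{equation}
\label{one-shot}
\varepsilon \leqslant 4 \exp \left\{ \frac{\alpha-1}{2\alpha}
\Big[ \log \nu_{\sigma^R} + D_\alpha(\rho^{AR} \| \eye^A \otimes \sigma^R) + \Theta(\cT) \Big] \right\}.
\end{equation}
If $U$ is drawn from a $2$-design on $A^n$ and $\cT^{A^n \to E}$ is such a map, then
\begin{multline}
\label{n-copies}
\Exp_U \left\| \cT \left[ U \cdot (\rho^{AR})^{\otimes n} \right]
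- \omega_\cT^E \otimes (\rho^R)^{\otimes n} \right\|_1 \\
\leqslant 4 \exp \left\{ \frac{\alpha-1}{2\alpha}
\Big[ |R| \log (n+1) - n H_\alpha(A|R)_\rho + \Theta(\cT) \Big] \right\}.
\end{multline}
\end{theorem}

\begin{proof}
If $|A| = 1$ then $\varepsilon = 0$, and if $D_\alpha$ is infinite there is nothing to prove, so we
exclude both cases. Write $\rho$ for $\rho^{AR}$ and $\sigma$ for $\sigma^R$, and put
$\Delta_U(X) \equiv \cT(U \cdot X) - \omega_\cT^E \otimes X^R$. Let $Z_U$ be the sign of the Hermitian
matrix $\Delta_U(\rho)$, taken to be $+1$ on its kernel. Thus $Z_U$ is a Hermitian unitary with
$\tr Z_U \Delta_U(\rho) = \| \Delta_U(\rho) \|_1$. Since $\Delta_U$ is linear, there is a unique
$W \in \LL(\cH_{AR})$ such that
\begin{equation}
\label{defW}
\tr W X = \Exp_U \tr Z_U \Delta_U(X) \qquad \text{for all } X \in \LL(\cH_{AR}).
\end{equation}

\emph{First, let $X = \rho$.} This gives $\tr \rho W = \varepsilon$.

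\emph{Second, let $X$ be any density matrix.} Then $\Delta_U(X)$ is a difference of two positive
semidefinite matrices, and by \eqref{design} each has expected trace $\tr \omega_\cT^E \leqslant 1$.
Hence $\tr WX$ is a real number in $[-2,2]$. It follows that $W$ is Hermitian, that
$\|W\|_\infty \leqslant 2$, and that $\varepsilon \leqslant 2$.

\emph{Third, let $X = \sigma W$.} Put $v \equiv \tr \sigma W^2 = \| \sigma^{1/2} W \|_2^2$. As $\Delta_U$
acts as the identity on $R$, we have $\Delta_U(\sigma W) = \sigma^{1/2} \Delta_U(\sigma^{1/2} W)$. So,
for any invertible $\theta \in \DD(\cH_E)$,
\begin{align}
v & = \Exp_U \tr \left\{ \big[ Z_U (\theta \otimes \sigma)^{1/2} \big]
\big[ \theta^{-1/2} \Delta_U(\sigma^{1/2} W) \big] \right\} \\
& \leqslant \sqrt{ \Exp_U \big\| \theta^{-1/2} \Delta_U(\sigma^{1/2} W) \big\|_2^2 } \\
& \leqslant \sqrt{ \tfrac{4}{3} \, \big\| \theta^{-1/2} \omega_\cT^{EA'} \big\|_2^2 \; v },
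\end{align}
where the first inequality is Cauchy--Schwarz with $\| Z_U (\theta \otimes \sigma)^{1/2} \|_2 = 1$, and
the second is Lemma \ref{variance} for the map $\cS(Y) = \theta^{-1/2} \cT(Y)$, with
$|A|^2/(|A|^2-1) \leqslant 4/3$. Solving for $v$ and using \eqref{theta}, we get
$v \leqslant \frac{4}{3} \exp \{ \Theta(\cT) \}$.

Lemma \ref{holder}, applied to the Hermitian contraction $W/2$, now yields
\begin{equation}
\label{finish}
\frac{\varepsilon}{2}
\leqslant Q_\alpha(\rho \| \eye^A \otimes \sigma)^{\frac{1}{\alpha}}
\left( \frac{v}{4} \right)^{\frac{\alpha-1}{\alpha}}
\leqslant Q_\alpha(\rho \| \eye^A \otimes \sigma)^{\frac{1}{\alpha}}
\left( \frac{\exp \{ \Theta(\cT) \}}{3} \right)^{\frac{\alpha-1}{\alpha}},
\end{equation}
which is \eqref{sharp}.

The other two bounds are weakenings. Since $\varepsilon/2 \leqslant 1$, we have
$\varepsilon/2 \leqslant \sqrt{\varepsilon/2}$, and hence
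\begin{equation}
\label{half}
\varepsilon \leqslant 2 \exp \left\{ \frac{\alpha-1}{2\alpha}
\Big[ D_\alpha(\rho \| \eye^A \otimes \sigma) + \Theta(\cT) \Big] \right\}.
\end{equation}
This implies \eqref{one-shot} because $\log \nu_\sigma \geqslant 0$. For \eqref{n-copies}, apply
\eqref{half} to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, note from its definition that $D_\alpha$ is
additive on tensor products, take the infimum over $\sigma$, and use $|R| \log(n+1) \geqslant 0$.
\end{proof}

\noindent {\bf Remark}: A reader who grants data processing can skip Lemma \ref{holder} and use the
classical H\"older inequality, as in Ref.~\cite{regula-cheng}. Let $p_i$, $q_i$ and $h_i$ be the diagonal
entries of $\rho$, $\eye^A \otimes \sigma$ and $W/2$ in an eigenbasis of $W$, and let
$\beta = \alpha/(\alpha-1) \geqslant 2$. Then
\begin{equation}
\frac{\varepsilon}{2} = \sum_i p_i h_i \leqslant
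\Big( \sum_{i : \, q_i > 0} p_i^\alpha q_i^{1-\alpha} \Big)^{1/\alpha}
\Big( \sum_i q_i |h_i|^\beta \Big)^{1/\beta}
\leqslant Q_\alpha(p \| q)^{1/\alpha} \left( \frac{v}{4} \right)^{1/\beta},
\end{equation}
and data processing gives \eqref{finish}. This also shows that \eqref{sharp} holds for the measured
R\'enyi relative entropy, the supremum of $D_\alpha(p \| q)$ over measurements. A bound of that form was
obtained by smoothing in Corollary 3 of Ref.~\cite{sgg}.

\medskip

The protocols of Ref.~\cite{sharma} need one unitary that works for several maps at once. We record the
counterpart of Corollary 2 there.

\begin{corollary}
Let $\alpha \in (1,2]$ and $n \in \mathbb{N}$. For $i = 1,...,K$, let $\rho_i \in \DD(\cH_{AR_i})$, and
let $\cT_i^{A^n \to E_i}$ be completely positive and satisfy \eqref{trace-one}. Then some unitary $U$ on
$A^n$ satisfies, for every $i$,
\begin{equation}
\left\| \cT_i ( U \cdot \rho_i^{\otimes n} ) - \omega_{\cT_i}^{E_i} \otimes (\rho_i^{R_i})^{\otimes n}
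\right\|_1 \leqslant 2K \exp \left\{ \frac{\alpha-1}{\alpha}
\Big[ \Theta(\cT_i) - n H_\alpha(A|R_i)_{\rho_i} \Big] \right\}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{sharp} for $n$ copies, the ratio of the left side to the right side has mean at most $1/K$ for
each $i$. The sum of the $K$ ratios is therefore at most $1$ for some $U$.
\end{proof}

\section{Conclusions}

We have proved Sharma's decoupling theorem, in finite dimensions and for all $\alpha \in (1,2]$, from two
properties of a single observable: a bound on its norm and a bound on its second moment. Neither
involves $\alpha$. The R\'enyi order enters only through a trace inequality in which the random unitary
and the map play no part. As in Ref.~\cite{sharma}, the map is described by an entropy of order $2$. We
have not treated the stronger theorem of Ref.~\cite{cdg}, in which that entropy has order $\alpha$ too.

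\appendix

\section{Lemmata}
\label{lemmata}

The first lemma is the usual second-moment estimate of decoupling (compare
Refs.~\cite{dupuis-thesis,sharma,cdg}). Proving it entry by entry reduces it to the variance of a scalar.

\begin{lemma}
\label{variance}
Let $d \equiv |A| \geqslant 2$. For any linear map $\cS^{A \to E}$ and any $X \in \LL(\cH_{AR})$,
\begin{equation}
\Exp_U \big\| \cS(U \cdot X) - \cS(\pi^A) \otimes X^R \big\|_2^2
\leqslant \frac{d^2}{d^2-1} \, \big\| \omega_\cS^{EA'} \big\|_2^2 \, \|X\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $B, Y \in \LL(\cH_A)$, and let $Y_0 \equiv Y - (\tr Y) \pi^A$ be the orthogonal projection of $Y$
onto the traceless matrices. By \eqref{design},
$\Exp_U (U \cdot Y_0) \otimes (U \cdot Y_0^\dag) = a \eye + b F$ for some scalars $a, b$. Taking the
trace against $\eye$ and $F$ gives $a d^2 + b d = 0$ and $a d + b d^2 = \|Y_0\|_2^2$, so that
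$b = \|Y_0\|_2^2/(d^2-1)$ and $a = -b/d \leqslant 0$. Taking the trace against $B \otimes B^\dag$ gives
\begin{equation}
\label{scalar}
\Exp_U \left| \tr B (U \cdot Y_0) \right|^2 = a \, |\tr B|^2 + b \, \|B\|_2^2
\leqslant \frac{\|B\|_2^2 \, \|Y\|_2^2}{d^2-1}.
\end{equation}
Now write $\cS(Y) = \sum_{e,f} (\tr B_{ef} Y) \ket{e}\bra{f}^E$ and
$X = \sum_{r,s} X_{rs} \otimes \ket{r}\bra{s}^R$. The entries of
$\cS(U \cdot X) - \cS(\pi^A) \otimes X^R$ are the numbers $\tr B_{ef} [ U \cdot (X_{rs})_0 ]$. Sum
\eqref{scalar} over these entries, and use $\sum_{e,f} \|B_{ef}\|_2^2 = d^2 \| \omega_\cS^{EA'} \|_2^2$
and $\sum_{r,s} \|X_{rs}\|_2^2 = \|X\|_2^2$.
\end{proof}

In the second lemma, the estimate \eqref{schur-sum} is a consequence of the Araki--Lieb--Thirring
inequality \cite{lieb-thirring,araki}, but we prove it directly by the classical device of reading
eigenvalues off a triangular form. The old type could be deduced from the known inequality
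$\qsand_\alpha \leqslant \qold_\alpha$. We prove it directly as well, by expanding in two eigenbases in
the manner of Nussbaum and Szko{\l}a \cite{nussbaum-szkola}.

\begin{lemma}
\label{holder}
Let $\rho, \sigma$ be positive semidefinite, with the support of $\rho$ contained in that of $\sigma$.
Let $M$ be Hermitian with $\|M\|_\infty \leqslant 1$. Then for $\alpha \in (1,2]$ and either type of
$Q_\alpha$,
\begin{equation}
\tr \rho M \leqslant Q_\alpha(\rho \| \sigma)^{\frac{1}{\alpha}}
\left( \tr \sigma M^2 \right)^{\frac{\alpha-1}{\alpha}}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Sandwiched type.} Put $\beta \equiv \alpha/(\alpha-1) \geqslant 2$ and
$S \equiv \sigma^{1/(2\beta)}$. By H\"older's inequality,
\begin{equation}
\label{first-holder}
\tr \rho M = \tr (S^{-1} \rho S^{-1}) (S M S)
\leqslant \qsand_\alpha(\rho \| \sigma)^{1/\alpha} \, \| S M S \|_\beta .
\end{equation}
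The Hermitian matrix $SMS$ has the same characteristic polynomial as $S^2 M = \sigma^{1/\beta} M$. Its
eigenvalues are therefore $\lambda_i = \bra{e_i} \sigma^{1/\beta} M \ket{e_i}$, where $\{ \ket{e_i} \}$
is an orthonormal basis in which $\sigma^{1/\beta} M$ is triangular. The vectors
$\ket{m_i} \equiv M \ket{e_i}$ have norm at most $1$, and
\begin{equation}
\label{schur-sum}
\| SMS \|_\beta^\beta = \sum_i |\lambda_i|^\beta
\leqslant \sum_i \big( \bra{m_i} \sigma^{2/\beta} \ket{m_i} \big)^{\beta/2}
\leqslant \sum_i \bra{m_i} \sigma \ket{m_i} = \tr \sigma M^2,
\end{equation}
where the first inequality is Cauchy--Schwarz, and the second is Jensen's inequality for the convex
function $x \mapsto x^{\beta/2}$ in an eigenbasis of $\sigma$. (The weights add up to
$\braket{m_i | m_i} \leqslant 1$, and the missing weight is placed at $x = 0$.) Together,
\eqref{first-holder} and \eqref{schur-sum} give the claim.

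\emph{Old type.} Replacing $M$ by $|M|$ does not decrease the left side or change the right side, so
assume $0 \leqslant M \leqslant \eye$. Take eigendecompositions $\rho = \sum_i r_i \ket{u_i}\bra{u_i}$
and $\sigma = \sum_j s_j \ket{w_j}\bra{w_j}$, keeping only the positive eigenvalues, and put
$a_{ij} \equiv |\braket{u_i | w_j}|$ and $b_{ij} \equiv |\bra{w_j} M \ket{u_i}|$. Each $\ket{u_i}$ lies
in the span of the $\ket{w_j}$, and hence
\begin{align}
\tr \rho M \leqslant \sum_{i,j} r_i a_{ij} b_{ij}
& = \sum_{i,j} \big( r_i^\alpha s_j^{1-\alpha} a_{ij}^2 \big)^{\frac{1}{2}}
\big( s_j b_{ij}^2 \big)^{\frac{\alpha-1}{2}} \big( r_i b_{ij}^2 \big)^{\frac{2-\alpha}{2}} \\
& \leqslant \qold_\alpha(\rho \| \sigma)^{\frac{1}{2}}
\big( \tr \sigma M^2 \big)^{\frac{\alpha-1}{2}} \big( \tr \rho M \big)^{\frac{2-\alpha}{2}},
\end{align}
where the last step is the scalar H\"older inequality together with
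$\sum_{i,j} s_j b_{ij}^2 \leqslant \tr \sigma M^2$ and
$\sum_{i,j} r_i b_{ij}^2 \leqslant \tr \rho M^2 \leqslant \tr \rho M$. (For $\alpha = 2$ the third factor
is absent.) If $\tr \rho M = 0$ we are done. Otherwise, divide by $(\tr \rho M)^{(2-\alpha)/2}$ and raise
both sides to the power $2/\alpha$.
\end{proof}

\end{document}
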